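# Sharp Dimension–Accuracy Trade-offs for the States Attained by Neural Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in continuous control appear to visit only a thin part of their state space. Tiwari, Gottesman and Konidaris (2025) formalised this for infinitely wide two-layer policies with $d_a$ actions: up to an error $O(\delta^3)$, the states attained within time $\delta$ concentrate around a manifold of dimension at most $2d_a+1$. We determine the exact relation between the dimension and the error. For every $k$, one manifold of dimension at most $kd_a+1$ lies within $O(\delta^{2k+1})$ of the states attained by all sufficiently smooth policies, regardless of width, depth or training. Thus $d_a+1$ dimensions already give error $O(\delta^3)$, and $2d_a+1$ dimensions give $O(\delta^5)$. For nondegenerate random policies we also find the optimal error exponent in every dimension, at every state of every smooth control-affine system, with matching upper and lower bounds. For generic dynamics the optimal exponent in dimension $m$ is $2\lceil m/d_a\rceil-1$.

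## 1 Introduction

Reinforcement learning (RL) succeeds in control tasks whose states have hundreds of coordinates. One proposed explanation is the *manifold hypothesis*: the states that an agent encounters lie near a set of much lower dimension. A quantitative form of this hypothesis must say both how low the dimension is and how near the states are.

Control theory shows that neither question is trivial. A single actuator can make every state reachable, so the set of attained states need not have low dimension. What can be true is that, over a short time, this set is very thin in most directions.

Tiwari et al. (2025, Theorem 1) gave a result of this type for linearised two-layer networks trained by policy gradient. They fix a training time $\tau$ and let the width tend to infinity. The state reached within time $\delta$ is then the sum of an $O(\delta^3)$ term and a random variable concentrated around a manifold of dimension at most $2d_a+1$. That manifold depends on $\tau$. We know of no later improvement of this bound and of no matching lower bound.

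We strengthen the result in three ways.

1. **Lower dimension and higher accuracy.** Dimension $kd_a+1$ suffices for error $O(\delta^{2k+1})$. The bound is deterministic, and the manifold does not depend on the policy or on training.
2. **The exact rate for every system.** We attach integers $e_1\le e_2\le\cdots$ to the dynamics at a state. For a nondegenerate random policy, the best $m$-dimensional approximation has error of order exactly $\delta^{e_{m+1}}$.
3. **A formula for the rate.** On an open dense set of states, the least dimension that gives error $O(\delta^{2k+1})$ is the rank of an explicit family of Lie brackets.

The first point rests on the orthogonality argument behind Gauss and Magnus integrators. The third uses a variant of the flag of Agrachev et al. (2018). Appendix G describes these debts.

## 2 Background and Mathematical Preliminaries

### 2.1 Continuous-Time Dynamics

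States lie in $\mathbb R^{d_s}$ and actions in $\mathbb R^{d_a}$. A policy $\pi$ started at a fixed state $s$ produces the trajectory
$$\dot s^\pi_t=g(s^\pi_t)+h(s^\pi_t)\,\pi(s^\pi_t),\qquad s_0^\pi=s,$$
where $g$ and $h=[h_1,\dots,h_{d_a}]$ are smooth. We assume that $g(s)$ and $h(s)$ are not both zero, since otherwise the state never moves.

Let $U$ be the closed unit ball around $s$. Every assertion about $s_t^\pi$ includes the assertion that the trajectory stays in $U$ until time $t$. For $k\ge1$, let $\|\pi\|_k$ be the least $R$ such that, on $U$, the derivatives of $\pi$ of orders $0,\dots,k-1$ have norm at most $R$ and $D^{k-1}\pi$ is $R$-Lipschitz.

### 2.2 Tame Manifolds

A curve that winds enough passes close to every point of a ball, so approximation by manifolds is meaningful only if winding is limited. We use the covering condition that underlies Assouad dimension.

**Definition 1.** A set $M\subset\mathbb R^{d_s}$ is *$(m,\Lambda)$-tame* if, for all $0<\rho'\le\rho$, its intersection with any ball of radius $\rho$ can be covered by $\Lambda(\rho/\rho')^m$ balls of radius $\rho'$. A *tame $m$-manifold* is a smooth embedded submanifold of dimension at most $m$ that is $(m,\Lambda)$-tame for some $\Lambda$. It need not be closed or connected.

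Compact submanifolds, Lipschitz graphs and semialgebraic sets are tame in their own dimension. So is the manifold of Tiwari et al. (2025), which is the sum of a linear space and a parabola.

### 2.3 Lie Series, Exponents and Ranks

Suppose the action signal $u$ has derivatives $a_j=u^{(j)}(0)\in\mathbb R^{d_a}$, and write $a=(a_0,a_1,\dots)$. The Taylor series of the trajectory is the formal Lie series
$$E(t,a)=s+\sum_{j\ge1}t^jp_j(a_0,\dots,a_{j-1}),\qquad p_1=g(s)+h(s)a_0 .$$
Each $p_j$ is a polynomial. Let $P_N$ be the truncation of $E$ after the term $t^N$. Form the matrix
$$J=\big[\,t\,\partial_tE,\ \partial_{a_0}E,\ \partial_{a_1}E,\ \dots\big].$$

Let $\nu_q$ be the lowest power of $t$ that has a nonzero polynomial coefficient in some $q\times q$ minor of $J$. Put $\nu_0=0$, and put $\nu_q=\infty$ if all these minors vanish. The *exponents* of the system at $s$ are
$$e_q=\nu_q-\nu_{q-1},\qquad 1\le q\le d_s,$$
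with $e_q=\infty$ when $\nu_q=\infty$. These are the exponents in the Smith normal form of $J$ over the ring $\mathcal O=\mathbb K[[t]]$, where $\mathbb K$ is the field of rational functions of $a$. In particular $1=e_1\le e_2\le\cdots$.

To compute them, put $X=g+ha_0$ and $h_0=g$. For a vector field $\xi(x,a)$ that is polynomial in finitely many $a_j$, define
$$\mathcal D\xi=(D_x\xi)X-(D_xX)\xi+\sum_{j\ge0}(\partial_{a_j}\xi)\,a_{j+1}.$$
Set $r_0=0$ and
$$r_k(x)=\max_a\ \dim\operatorname{span}\{\mathcal D^jh_i(x,a):\ 0\le i\le d_a,\ 0\le j<k\}.$$
Each $r_k$ is bounded, integer-valued and lower semicontinuous. Hence $r_1,\dots,r_k$ are locally constant on an open dense set of states.

## 3 Model for Neural Policies

Our upper bound uses only the smoothness of the policy. A lower bound needs randomness, because one policy traces only a curve.

**Definition 2.** A random smooth policy is *$N$-nondegenerate* if its Taylor coefficients at $s$ of order less than $N$ have a joint density.

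We check both properties for the model of Tiwari et al. (2025). Let $\varphi$ be the GeLU activation. Draw independent weights $W^0_\kappa\sim\mathrm{Normal}(0,I/d_s)$ and $\beta_\kappa\sim\mathrm{Unif}(-1,1)^{d_a}$. The linearised policy of width $n$ is
$$\pi_W(x)=\frac1{\sqrt n}\sum_{\kappa=1}^n\beta_\kappa\,\psi(W_\kappa^0\cdot x)+\Phi(x)(W-W^0),$$
where
$$\Phi(x)V=\frac1{\sqrt n}\sum_{\kappa=1}^n\beta_\kappa\,\varphi'(W_\kappa^0\cdot x)\,V_\kappa\cdot x .$$
Here $\psi(z)$ is either $\varphi(z)$ or $z\varphi'(z)$, which covers both conventions used in that paper. Training starts at $W^0$ and takes steps
$$W\leftarrow W+\frac\eta B\sum_{b=1}^B\Phi(x_b)^{\top}q_b, \tag{1}$$
where the $x_b$ are sampled states and the $q_b$ are the action gradients of the $Q$-function there.

**Proposition 3.**

(i) *For each $k$ there is a constant $C$, independent of $n$ and $\epsilon\in(0,1)$, such that with probability at least $1-\epsilon$, simultaneously for all $W$,*
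$$\|\pi_W\|_k\le C\,(1+|W-W^0|)\log^{1+k/2}(2/\epsilon).$$

(ii) *Let $s\ne0$ and $n\ge\binom{d_s+N-1}{d_s}$. Suppose the sampling noise is independent of the initialisation. Suppose also that, for each realisation of this noise, $x_b$ and $q_b$ are real-analytic functions of $(W^0,\beta,W)$. Then $\pi_W$ is $N$-nondegenerate after any fixed number of steps (1).*

(iii) *If $s\neq0$, the infinite-width limit of $\pi_{W^0}$ is $N$-nondegenerate for every $N$.*

The proof is in Appendix F.

## 4 Main Result: Optimal Approximation of Locally Attained States

**Theorem 4.** *Fix smooth dynamics $(g,h)$ and a state $s$.*

**(a) Uniform bound.** *For every $k\ge1$ there are a tame $(kd_a+1)$-manifold $M_k$, depending only on $g,h,s,k$, and constants $c,C>0$ with the following property. For every $R\ge1$ and every policy with $\|\pi\|_k\le R$,*
$$\operatorname{dist}(s_t^\pi,M_k)\le C\,(Rt)^{2k+1}\qquad\text{for }0\le t\le c/R .$$
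*The constants depend only on $k$ and on bounds over $U$ for the operator norms of $g$, $h$ and their derivatives up to order $2k$.*

**(b) Exact rate.** *Let $1\le m<d_s$ and $e=e_{m+1}<\infty$. Let $\pi$ be $\nu_{m+1}$-nondegenerate, and let $\epsilon>0$.*

1. *There are a tame $m$-manifold $M$ and constants $C,\delta_0>0$ such that*
$$\Pr\big(\operatorname{dist}(s_t^\pi,M)\le Ct^{e}\ \text{ for all }t\le\delta_0\big)\ge1-\epsilon .$$
2. *For every $\Lambda$ there are $c,\delta_0>0$ such that, for every $\delta\le\delta_0$ and every deterministic $(m,\Lambda)$-tame set $M$,*
$$\Pr\big(\operatorname{dist}(s_t^\pi,M)\ge c\,\delta^{e}\big)\ge1-\epsilon ,$$
*where $t$ is uniform on $(0,\delta)$ and independent of $\pi$.*

*If $e_{m+1}=\infty$, item 1 holds with any prescribed finite exponent, provided $\pi$ is nondegenerate to a high enough order.*

**(c) Value of the exponents.** *For $1\le m<d_s$,*
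$$e_{m+1}\ge 2\lceil m/d_a\rceil-1. \tag{2}$$
*Equality holds for all such $m$ whenever the Taylor coefficients of $(g,h)$ at $s$ of order at most $d_s$ avoid a certain proper algebraic set. More generally, suppose $r_1,\dots,r_k$ are constant near $s$. Then $e_q=2l+1$ whenever $r_l(s)<q\le r_{l+1}(s)$ with $0\le l<k$, and $e_q\ge2k+1$ for $q>r_k(s)$.*

Informally, the attained set has thickness $\delta^{e_q}$ in its $q$-th direction. For generic dynamics, $d_a+1$ directions have thickness $\delta$, the next $d_a$ have thickness $\delta^3$, the next $d_a$ have thickness $\delta^5$, and so on. Wherever the ranks are locally constant, the least positive dimension that achieves error $O(\delta^{2k+1})$ in probability is $r_k(s)$.

The proof has three steps.

1. We project the action signal onto polynomials of degree less than $k$. Orthogonality makes the endpoint move by only $O(t^{2k+1})$ (Appendix B).
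2. We select minors of $J$ of lowest order. One lets us eliminate all but $m$ parameters at cost $t^{e_{m+1}}$. Another shows that the state spreads in $m+1$ directions at that scale (Appendices C and D).
3. We compute the Smith normal form of $J$ by integration by parts (Appendix E).

**Comparison with the earlier theorem.** Tiwari et al. (2025, Definition 3) consider the policies $\pi_W$ with $|W-W^0|\le D$ for a constant $D$. By Proposition 3(i), part (a) applies to all of them at once, with probability $1-\epsilon$ and with $R$ independent of the width. Since the bound defines a closed set of states, it passes to every weak limit as $n\to\infty$.

It is enough for $|W-W^0|$ to be bounded in probability. Because $\|\Phi(x)\|\le C|x|$, this holds over the first $\tau/\eta$ steps of (1) whenever $\mathbb E\,|x_b||q_b|$ is uniformly bounded.

| | Dimension | Distance to the manifold | Scope |
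|---|---|---|---|
| Tiwari et al. (2025) | $2d_a+1$ | $O(\delta^3)$ plus a random deviation | infinite width, one training time |
| Theorem 4(a), $k=1$ | $d_a+1$ | $O(\delta^3)$ | all Lipschitz policies, including deep ReLU networks |
| Theorem 4(a), $k=2$ | $2d_a+1$ | $O(\delta^5)$ | all policies with a Lipschitz derivative |
| Theorem 4(a), any $k$ | $kd_a+1$ | $O(\delta^{2k+1})$ | all smooth policies |

For generic dynamics with $d_s>kd_a+1$, parts (b) and (c) show that the exponent $2k+1$ cannot be raised. This remains so if the manifold is chosen anew for each $\delta$ and each training time, with $\Lambda$ fixed.

## 5 Worked Examples

**A chain of integrators.** The toy environment of Tiwari et al. (2025) is $\dot x_i=x_{i+1}$ for $i<d_s$ and $\dot x_{d_s}=u$. The vectors $\mathcal D^jh_1$ with $j\le d_s-2$ are, up to sign, the last $d_s-1$ coordinate vectors. If the second coordinate of $s$ is nonzero, $g(s)$ completes them to a basis. Then $r_l=\min(l+1,d_s)$ near $s$, so $e_{m+1}=2m-1$. For $d_s\ge4$, the best two-dimensional approximation has error of order $\delta^3$ and the best three-dimensional one has error of order $\delta^5$.

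**A singular state.** Take the same system with $d_s=2$ and $s=0$. Here $r_1$ is not locally constant, and $E=(a_0t^2/2+\cdots,\ a_0t+\cdots)$. This gives $\nu_2=3$ and $e_2=2$. Even exponents therefore occur, and part (b) covers states that the rank formula does not.

## 6 Discussion

The local low-dimensional structure of attained states follows from the smoothness of the policy and the number of actuators. It does not require a wide network or a particular training rule, and its precise strength is an invariant of the dynamics.

Like the theorem it improves, our result concerns short times and deterministic transitions. We bound every infinite-width limit point but do not reprove convergence of the training dynamics. The lower bound needs nondegeneracy. We have verified this for trained finite networks with analytic oracles, and for the infinite-width network at initialisation. With a constant reward the latter is the policy at every training time, so the exponents are also optimal as a guarantee in the infinite-width setting. We leave open whether the trained infinite-width limit is nondegenerate for general rewards.

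## References

- A. Agrachev, D. Barilari, L. Rizzi. *Curvature: a variational approach.* Memoirs of the AMS, 2018. arXiv:1306.5318.
- S. Blanes, F. Casas, J. A. Oteo, J. Ros. The Magnus expansion and some of its applications. *Physics Reports*, 2009. arXiv:0810.5488.
- J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.
- E. Goncharova, A. Ovseevich. Birth of the shape of a reachable set. arXiv:1312.4155, 2013.
- S. Gonzalez Živanović, P. Collins. Higher order methods for differential inclusions. arXiv:1206.6563, 2012.
- E. Hairer, C. Lubich, G. Wanner. *Geometric Numerical Integration.* Springer, 2006.
- S. Tiwari, O. Gottesman, G. Konidaris. On the geometry of reinforcement learning in continuous state and action spaces. arXiv:2301.00009, 2023.
- S. Tiwari, O. Gottesman, G. Konidaris. Geometry of neural reinforcement learning in continuous state and action spaces. *ICLR*, 2025. arXiv:2507.20853.
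- S. Tiwari, T. Kotwal, G. Konidaris. From ticks to flows: dynamics of neural reinforcement learning in continuous environments. *ICLR*, 2026. arXiv:2606.04275.
- Y. Yomdin, G. Comte. *Tame Geometry with Application in Smooth Analysis.* Lecture Notes in Mathematics 1834, Springer, 2004.

# Appendix

Throughout, $C$ denotes a constant that may change from line to line.

## A Manifold Background

We use the following standard facts (Bochnak et al., 1998, Chapter 2).

- A semialgebraic set is a finite disjoint union of smooth semialgebraic submanifolds.
- A nonempty semialgebraic set $A$ satisfies $\dim(\overline A\setminus A)<\dim A$.
- If the Jacobian of a polynomial map has maximal rank $d$, the image of any nonempty open semialgebraic set is semialgebraic of dimension $d$.

We also use that a semialgebraic set of dimension at most $m$ is $(m,\Lambda)$-tame. Here $\Lambda$ depends only on the ambient dimension and on the number and degrees of the defining polynomials (Yomdin and Comte, 2004, Chapter 5).

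**Lemma 5.** *Let $A$ be the union of the images of finitely many polynomial maps $\mathbb R^m\to\mathbb R^{d_s}$ with the same maximal rank $d$. Then some dense subset of $A$ is a tame $m$-manifold.*

*Proof.* Partition $A$ into semialgebraic submanifolds $A_i$, and set
$$M=\bigcup_{\dim A_i=d}\Big(A_i\setminus\bigcup_{j\ne i}\overline{A_j}\Big).$$
Near each of its points, $M$ coincides with one $A_i$. It is therefore an embedded submanifold of dimension $d\le m$, and it is tame because it is semialgebraic.

The set $A\setminus M$ is contained in the union of the lower-dimensional $A_i$ and the sets $\overline{A_j}\setminus A_j$, so its dimension is less than $d$. An open ball that meets $A$ meets it in a set of dimension $d$. Hence it meets $M$. ∎

The distance to a set equals the distance to any dense subset. For upper bounds it thus suffices to approximate by polynomial images.

## B Polynomial Actions: Proof of Theorem 4(a)

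Let $A_k$ be the image of the polynomial map
$$(t,a_0,\dots,a_{k-1})\mapsto P_{2k}(t,a_0,\dots,a_{k-1},0,\dots,0),$$
and let $M_k\subset A_k$ be given by Lemma 5.

**Reduction to $R=1$.** The curve $\sigma\mapsto s^\pi_{\sigma/R}$ is the trajectory of the dynamics $(g/R,h)$ under the policy $\pi/R$. These dynamics satisfy the same derivative bounds as $(g,h)$. They also have the same set $A_k$, by the substitution $(t,a_j)\mapsto(Rt,a_j/R^{j+1})$. So we may assume $R=1$.

**Projection of the action.** For small $c\le1$ the trajectory stays in $U$ on $[0,c]$. Put $u(\sigma)=\pi(s^\pi_\sigma)$. Repeated use of the chain rule and the state equation gives $|u^{(j)}|\le C$ for $j\le k$, almost everywhere when $j=k$.

Fix $0<t\le c$. Let $v$ be the $L^2[0,t]$ projection of $u$ onto polynomials of degree less than $k$, and let $w=u-v$. If $T$ is the Taylor polynomial of $u$ at $0$ of degree $k-1$, then $|u-T|\le Ct^k$ on $[0,t]$, and $v-T$ is the projection of $u-T$.

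Rescale $[0,t]$ to $[0,1]$ and use the equivalence of norms on polynomials of degree less than $k$. This gives $|(v-T)^{(j)}|\le Ct^{k-j}$ for $j<k$. Pairing with unit vectors shows that the constant does not depend on $d_a$. Therefore, on $[0,t]$,
$$|w|\le Ct^k,\qquad |v^{(j)}|\le C\quad(j\ge0),\qquad \int_0^t\sigma^jw(\sigma)\,d\sigma=0\quad(j<k). \tag{3}$$

**Comparison of endpoints.** Let $y$ solve $\dot y=g(y)+h(y)v$ with $y_0=s$. After decreasing $c$, it also stays in $U$. By Grönwall's inequality, $z=s^\pi-y$ satisfies $|z|\le Ct^{k+1}$. Let $A(\sigma)$ be the Jacobian of $x\mapsto g(x)+h(x)v(\sigma)$ at $y_\sigma$. Taylor's formula gives
$$\big|\dot z-Az-h(y)w\big|\le C\big(|z|^2+|z||w|\big)\le Ct^{2k+1}.$$
Let $\dot Y=AY$ with $Y(0)=I$, and put $K(\sigma)=Y(t)Y(\sigma)^{-1}h(y_\sigma)$. Variation of constants yields
$$z_t=\int_0^tK(\sigma)w(\sigma)\,d\sigma+O(t^{2k+2}).$$

The bounds on $v$ in (3) give $\|K^{(k)}\|\le C$. By the moment conditions in (3), subtracting from $K$ its Taylor polynomial of degree $k-1$ does not change the integral. The remainder is $O(t^k)$, so $|z_t|\le Ct^{2k+1}$.

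Finally, $|y^{(2k+1)}|\le C$. Hence $y_t$ is within $Ct^{2k+1}$ of the point $P_{2k}(t,v(0),\dots,v^{(k-1)}(0),0,\dots,0)$, which lies in $A_k$. ∎

## C Two Lemmas on the Lie Series

For a smooth policy, let $a=(a_0,\dots,a_{N-1})$ be the derivatives at time $0$ of $\sigma\mapsto\pi(s_\sigma^\pi)$. If $\|\pi\|_N\le R$, Taylor's theorem gives
$$|s^\pi_t-P_N(t,a)|\le C_R\,t^{N+1}\qquad\text{for }t\le c_R. \tag{4}$$

We will use the fact that a smooth map which is a submersion almost everywhere sends laws with a density to laws with a density. This follows from the local normal form of a submersion and Fubini's theorem.

**Lemma 6.** *If $\pi$ is $N$-nondegenerate, then $a$ has a density on $\mathbb R^{Nd_a}$.*

*Proof.* Let $v=g(s)+h(s)\pi(s)$, which is nonzero for almost every value of $\pi(s)$. The vector $a$ is a polynomial function of the Taylor coefficients of $\pi$. Moreover, $a_j$ equals $D^j\pi(s)[v,\dots,v]$ plus terms involving only lower derivatives of $\pi$. When $v\ne0$, the Jacobian of this function is block triangular with surjective diagonal blocks. ∎

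Use $(\log t,a)$ as coordinates, and write $DP_N$ for the Jacobian in these coordinates.

**Lemma 7.** *Let $q\ge1$ and $\nu_q\le N$. Every $q\times q$ minor of $DP_N$ is $t^{\nu_q}$ times a polynomial in $(t,a)$. Moreover, there are a set $I$ of $q$ rows and a set $L$ of $q$ columns, including the column of $\log t$, whose minor is*
$$t^{\nu_q}\big(\ell(a)+O(t)\big)$$
*for a nonzero polynomial $\ell$.*

*Proof.* After padding with zero columns, $DP_N\equiv J$ modulo $t^{N+1}$. So we only need to find a minor of $J$ of order $\nu_q$ that uses the first column.

All entries of $J$ are divisible by $t$. Some entry of the first column has order exactly one, because $p_1\neq0$. Invertible row operations over $\mathcal O$, followed by subtraction of multiples of the first column from the others, therefore bring $J$ to the block form $\operatorname{diag}(t,J')$, with $J'$ divisible by $t$.

These operations preserve the ideal generated by all $q\times q$ minors. They also preserve the ideal generated by those that use the first column. For the block form the two ideals are equal, by Laplace expansion of the $q\times q$ minors of $J'$. Thus the minors using the first column generate $t^{\nu_q}\mathcal O$, and one of them has order $\nu_q$. ∎

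## D Matching Bounds: Proof of Theorem 4(b)

Put $N=\nu_{m+1}$ and $P=P_N$. Note that $N\ge e$.

### D.1 Upper Bound

Take $I,L,\ell$ from Lemma 7 with $q=m$, and call the corresponding minor $\Delta$. Fix $a^*$ with $\ell(a^*)\ne0$. For $a$ in a neighbourhood of $a^*$ and for small $t$,

- $|\Delta|\ge t^{\nu_m}/C$;
- all $m\times m$ minors of $DP$ are $O(t^{\nu_m})$;
- all $(m+1)\times(m+1)$ minors of $DP$ are $O(t^{\nu_{m+1}})$.

Starting from $z(0)=(\log t,a)$, solve for $\lambda\in[0,1]$ the equations
$$\dot z_{L^c}=(a^*-a)_{L^c},\qquad \dot z_L=-(D_LP_I)^{-1}(D_{L^c}P_I)\,\dot z_{L^c}.$$
By Cramer's rule, the entries of $(D_LP_I)^{-1}D_{L^c}P_I$ are, up to sign, ratios of $m\times m$ minors to $\Delta$. Hence $|\dot z|\le C|a-a^*|$. If $a$ lies in a smaller neighbourhood of $a^*$ and $t$ is small, the path exists on $[0,1]$. It stays where the three estimates hold, and its time coordinate stays in $[t/2,2t]$.

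Along the path $P_I$ is constant. The other components of $P$ have derivative
$$\big[D_{L^c}P_{I^c}-(D_LP_{I^c})(D_LP_I)^{-1}D_{L^c}P_I\big]\,\dot z_{L^c}.$$
Each entry of this Schur complement is, up to sign, an $(m+1)\times(m+1)$ minor divided by $\Delta$. Therefore
$$|P(z(1))-P(z(0))|\le Ct^{\nu_{m+1}-\nu_m}=Ct^e .$$
The point $P(z(1))$ lies in the image of the polynomial map obtained from $P$ by freezing the coordinates outside $L$ at their values in $a^*$. This map has $m$ variables, one of which is $t$, and maximal rank $m$.

By Lemma 6, $\ell(a)\ne0$ almost surely. So with probability at least $1-\epsilon$, the vector $a$ lies in a fixed compact subset of $\{\ell\ne0\}$ and $\|\pi\|_N\le R$ for a fixed $R$. Cover the compact set by finitely many of the smaller neighbourhoods above, and apply Lemma 5 to the resulting polynomial maps. Together with (4), this proves item 1.

If $e_{m+1}=\infty$, let $m'\le m$ be the largest index with $\nu_{m'}<\infty$. Given an exponent $p$, repeat the argument with $m'$ and $N=\nu_{m'}+p$. The minors of size $m'+1$ are now $O(t^{N+1})$, so the error is $O(t^p)$. ∎

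### D.2 Lower Bound

Put $q=m+1$, $\rho=\delta^e$ and $t=\delta\theta$. Take $I,L,\ell$ from Lemma 7 for this $q$. By Lemma 6, we can choose constants so that the following hold outside an event of probability $\epsilon/2$:

- $\theta\ge\theta_0>0$ and $\|\pi\|_N\le R$;
- the density of $a$, evaluated at $a$, is at most $H$;
- $a$ lies in one of finitely many closed cubes $Q$ such that $\ell$ has no zero on the concentric double $2Q$.

Fix one cube, and fix the coordinates of $a\in Q$ outside $L$. The remaining $q$ variables $z$, namely $\theta$ and $q-1$ coordinates of $a$, range over a box $Z$. Let $Z'$ be the larger box obtained by using $[\theta_0/2,2]$ and $2Q$ in place of $[\theta_0,1]$ and $Q$.

Write $\Psi(z)=P(\delta\theta,a)$ and $G=\Psi_I$. Since $\partial_\theta=\theta^{-1}t\,\partial_t$, Lemma 7 and Cramer's rule give, on $Z'$ and for small $\delta$,
$$C^{-1}\delta^{\nu_q}\le|\det DG|\le C\delta^{\nu_q},\qquad \|(DG)^{-1}\|\le C/\rho,\qquad \|D\Psi\,(DG)^{-1}\|\le C. \tag{5}$$
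The constants are uniform in $\delta$ and in the fixed coordinates. Let $\mu$ be the image under $\Psi$ of Lebesgue measure on $Z'$.

**No ball has large mass.** The map $G$ is polynomial, with degree bounded independently of $\delta$, and it is nonsingular on $Z'$. By Bézout's theorem, each value has a bounded number of preimages in $Z'$. The area formula and (5) then give
$$\mu(B(x,\rho'))\le C(\rho')^q\,\delta^{-\nu_q}\qquad\text{for all }x\text{ and all }\rho'>0. \tag{6}$$

**Balls of radius $\rho$ centred on $\Psi(Z)$ have comparable mass.** Let $z_0\in Z$, and let $y\in\mathbb R^q$ satisfy $|y|\le\gamma\rho$. Solve $\dot z=DG(z)^{-1}y$ on $[0,1]$, starting at $z_0$. By (5), $|\dot z|\le C\gamma$, and $\Psi(z)$ moves with speed at most $C\gamma\rho$.

For a small constant $\gamma$, the path therefore stays in $Z'$ and ends in $\Psi^{-1}(B(\Psi(z_0),\rho))$. At its endpoint $G$ equals $G(z_0)+y$. So the image under $G$ of $Z'\cap\Psi^{-1}(B(\Psi(z_0),\rho))$ contains a ball of radius $\gamma\rho$. The upper bound on $|\det DG|$ yields
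$$\mu(B(\Psi(z_0),\rho))\ge C^{-1}\rho^q\,\delta^{-\nu_q}. \tag{7}$$

**Counting.** Choose a maximal set of points $x_i\in\Psi(Z)$ with pairwise distances greater than $2\rho$. The balls $B(x_i,\rho)$ are disjoint, so by (7) there are at most $C\rho^{-q}\delta^{\nu_q}$ points. The balls $B(x_i,2\rho)$ cover $\Psi(Z)$.

Let $M$ be $(m,\Lambda)$-tame and let $0<c\le1/2$. The set $M\cap B(x_i,3\rho)$ is covered by $\Lambda(3/c)^m$ balls of radius $c\rho$. Hence the points of $B(x_i,2\rho)$ at distance less than $2c\rho$ from $M$ are covered by the same number of balls of radius $3c\rho$. By (6),
$$\operatorname{Leb}\{z\in Z:\operatorname{dist}(\Psi(z),M)<2c\rho\}\le C\rho^{-q}\delta^{\nu_q}\cdot\Lambda c^{-m}\cdot(c\rho)^q\delta^{-\nu_q}=C\Lambda c .$$

Integrate over the fixed coordinates, sum over the cubes and multiply by $H$. Outside the discarded event, the inequality $\operatorname{dist}(P(t,a),M)<2c\rho$ then has probability at most $C\Lambda c$, where $C$ is independent of $c$, $\delta$ and $M$.

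Choose $c$ so that $C\Lambda c\le\epsilon/2$. Since $N+1>e$, we can then choose $\delta_0$ so that the error in (4) is at most $c\rho$ for all $\delta\le\delta_0$. This proves item 2. ∎

## E Computing the Exponents: Proof of Theorem 4(c)

### E.1 The Universal Inequality

Let $k=\lceil m/d_a\rceil-1$, so that $kd_a+1\le m$. We may assume $k\ge1$ and $e_{m+1}<\infty$. Let $\pi$ be a polynomial policy of degree $\nu_{m+1}$ with independent Gaussian coefficients. Apply part (a) and item 2 of part (b) to the set $M_k$. For all small $\delta$, with positive probability,
$$c\,\delta^{e_{m+1}}\le\operatorname{dist}(s^\pi_t,M_k)\le C\delta^{2k+1}.$$
This forces (2).

### E.2 The Rank Formula

All computations in this subsection are in formal power series over $\mathbb K$. Smooth functions are evaluated along $E$ through their Taylor series at $s$.

Let $u(\sigma)=\sum_ja_j\sigma^j/j!$. Let $Y(\sigma)$ be the fundamental matrix, with $Y(0)=I$, of the state equation linearised along $E(\sigma,a)$ with the signal $u$ held fixed. For a field $\xi(x,a)$ put
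$$\tilde\xi(\sigma)=Y(\sigma)^{-1}\,\xi\big(E(\sigma,a),u(\sigma),u'(\sigma),\dots\big).$$
The chain rule gives $\tilde\xi'=\widetilde{\mathcal D\xi}$. In particular $\tilde X'=\tilde hu'$. By variation of constants, the columns of $Y(t)^{-1}J$ are
$$t\tilde X(t)\qquad\text{and}\qquad\int_0^t\tilde h_i(\sigma)\frac{\sigma^j}{j!}\,d\sigma\qquad(1\le i\le d_a,\ j\ge0).$$

Let $\mathcal N\subset\mathcal O^{d_s}$ be the module generated by these columns. Its Smith exponents are the $e_q$. Like every submodule of $\mathcal O^{d_s}$, it is closed under $t$-adic limits.

Let $V_l$ be the $\mathbb K[[\sigma]]$-module generated by the $\tilde h_i^{(j)}$ with $0\le i\le d_a$ and $j<l$. Differentiation maps $V_l$ into $V_{l+1}$. With $\omega=\sigma(t-\sigma)$, define
$$\mathcal I_l(\xi)=\int_0^t\xi(\sigma)\,\omega^l\,d\sigma=\frac{(l!)^2}{(2l+1)!}\,t^{2l+1}\big(\xi(0)+O(t)\big). \tag{8}$$

**Step 1: $\mathcal I_0(V_1)$ generates $\mathcal N$.** The module $V_1$ is generated by $\tilde X,\tilde h_1,\dots,\tilde h_{d_a}$. Let $\alpha\in\mathbb K[[\sigma]]$. Since $\mathcal N$ is closed, $\mathcal I_0(\alpha\tilde h_i)\in\mathcal N$ for $i\ge1$. If $\bar\alpha$ is the primitive of $\alpha$ that vanishes at $0$, then
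$$\mathcal I_0(\alpha\tilde X)=\bar\alpha(t)\tilde X(t)-\mathcal I_0(\bar\alpha\,\tilde hu')\in\mathcal N .$$
Conversely, the case $\alpha=1$ shows that $t\tilde X(t)\in\mathcal I_0(V_1)$. The other columns lie in $\mathcal I_0(V_1)$ by definition.

**Step 2: $\mathcal I_l(V_{l+1})\subset\mathcal N$ for all $l$.** For $j\le l$, integration by parts produces no boundary terms and gives
$$\mathcal I_l\big(\alpha\tilde h_i^{(j)}\big)=(-1)^j\int_0^t\tilde h_i\,\partial_\sigma^j(\alpha\omega^l)\,d\sigma .$$
The factor $\partial_\sigma^j(\alpha\omega^l)$ is a polynomial in $t$ with coefficients in $\mathbb K[[\sigma]]$. So Step 1 applies.

**Step 3: an adapted frame.** Assume that $r_1,\dots,r_k$ are constant near $s$. Among the $\tilde h_i^{(j)}$, choose $\xi_1,\dots,\xi_{r_k}$ so that, for each $l\le k$, the first $r_l$ of them lie in $V_l$ and have $\mathbb K$-independent values at $\sigma=0$. This is possible by the definition of $r_l(s)$.

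These $r_l$ elements generate $V_l$. Indeed, all minors of size $r_l+1$ of the fields $\mathcal D^jh_i$ with $j<l$ vanish for all $a$ and all $x$ near $s$. Hence the corresponding minors of the generators of $V_l$ vanish. Some maximal minor of $\xi_1,\dots,\xi_{r_l}$ is a unit, so Cramer's rule expresses each generator through them with coefficients in $\mathbb K[[\sigma]]$.

Define $l(q)$ by $r_{l(q)}<q\le r_{l(q)+1}$. Let $\mathcal N_0\subset\mathcal N$ be generated by the vectors $\mathcal I_{l(q)}(\xi_q)$ with $q\le r_k$, and put
$$\mathcal L=\mathcal N_0+t\mathcal N+t^{2k+1}\mathcal O^{d_s}.$$

**Step 4: $\mathcal I_l(V_{l+1})\subset\mathcal L$ for $0\le l\le k$.** We use downward induction on $l$. The case $l=k$ follows from (8).

Let $l<k$. By Step 3, an element of $V_{l+1}$ is a $\mathbb K$-linear combination of $\xi_1,\dots,\xi_{r_{l+1}}$ plus a term $\sigma\zeta$ with $\zeta\in V_{l+1}$. We use the identities
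$$\partial_\sigma\omega^{l+1}=(l+1)(t-2\sigma)\,\omega^l,\qquad \partial_\sigma^2\omega^{l+1}=(l+1)\big(l\,t^2\omega^{l-1}-(4l+2)\,\omega^l\big).$$
The first gives
$$\mathcal I_l(\sigma\zeta)=\frac t2\,\mathcal I_l(\zeta)+\frac1{2(l+1)}\,\mathcal I_{l+1}(\zeta').$$
If $q\le r_l$, then $l\ge1$ and $\xi_q\in V_l$, and the second gives
$$(4l+2)\,\mathcal I_l(\xi_q)=l\,t^2\,\mathcal I_{l-1}(\xi_q)-\frac1{l+1}\,\mathcal I_{l+1}(\xi_q'').$$
In both formulas the first term on the right lies in $t\mathcal N$, by Step 2. The second lies in $\mathcal I_{l+1}(V_{l+2})$, which is contained in $\mathcal L$ by induction. Finally, if $r_l<q\le r_{l+1}$, then $\mathcal I_l(\xi_q)\in\mathcal N_0$. This completes the induction.

**Conclusion.** Steps 1 and 4 give $\mathcal N\subset\mathcal L$. Iterating this inclusion yields
$$\mathcal N+t^{2k+1}\mathcal O^{d_s}=\mathcal N_0+t^{2k+1}\mathcal O^{d_s}.$$
The left side has Smith exponents $\min(e_q,2k+1)$. By (8), the vectors $t^{-2l(q)-1}\mathcal I_{l(q)}(\xi_q)$ are independent modulo $t$, so they extend to a basis of $\mathcal O^{d_s}$. The right side therefore has exponents $2l(q)+1$ for $q\le r_k$ and $2k+1$ for $q>r_k$. This is the rank formula.

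### E.3 Generic Dynamics

We have $g=X-ha_0$ and $\mathcal DX=ha_1$. By the Leibniz rule, for $j\ge1$ the vector $\mathcal D^jg$ lies in the span of the $\mathcal D^{j'}h_i$ with $i\ge1$ and $j'\le j$. Hence $r_l\le\min(ld_a+1,d_s)$ everywhere.

Consider the determinant, at $x=s$ and $a=0$, of the first $d_s$ vectors in the list
$$g,\quad h_1,\dots,h_{d_a},\quad \mathcal Dh_1,\dots,\mathcal Dh_{d_a},\quad\dots$$
It is a polynomial in the Taylor coefficients of $(g,h)$ at $s$ of order at most $d_s$. Where it is nonzero, $r_l=\min(ld_a+1,d_s)$ near $s$ for all $l\ge1$. The rank formula then gives equality in (2).

It remains to check that this polynomial is not identically zero. Take a basis $b_0,\dots,b_{d_s-1}$ and put $b_j=0$ for $j\ge d_s$. Let $h_i=b_i$ for $i\ge1$ and $g(x)=b_0+A(x-s)$, where $Ab_0=0$ and $Ab_j=b_{j+d_a}$ for $j\ge1$. Then $\mathcal D^jh_i=(-1)^jb_{i+jd_a}$, so the determinant is nonzero. ∎

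## F Neural Policies: Proof of Proposition 3

**(i)** Both choices of $\psi$ have bounded derivatives of every positive order. Thus $|\partial_x^\alpha\psi(w\cdot x)|\le C(1+|w|)^{k+1}$ for $x\in U$ and $|\alpha|\le k+1$. The summands of $\pi_{W^0}$ are independent and symmetric. For $p\ge2$, the inequalities of Khintchine and Minkowski give
$$\|\partial^\alpha\pi_{W^0}(x)\|_{L^p(\Pr)}\le C\sqrt p\,\big\|(1+|W^0_1|)^{k+1}\big\|_{L^p(\Pr)}\le Cp^{1+k/2}.$$

For $p\ge2d_s$, the inequalities of Morrey and Hölder bound $\|\pi_{W^0}\|_k$ by the Sobolev norm of order $k+1$ in $L^p(U)$, with a constant independent of $p$. By Fubini's theorem, $\|\pi_{W^0}\|_k$ has $L^p(\Pr)$ norm at most $Cp^{1+k/2}$.

By the Cauchy–Schwarz inequality,
$$\|\Phi(\cdot)(W-W^0)\|_k\le C\,|W-W^0|\,\Big(\frac1n\sum_\kappa(1+|W^0_\kappa|)^{2k}\Big)^{1/2}.$$
The last factor has $L^p(\Pr)$ norm at most $Cp^{k/2}$. Markov's inequality with $p=2d_s+\log(2/\epsilon)$ proves (i).

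**The features span all Taylor coefficients.** Let $F(w)$ be the vector of derivatives of order less than $N$ of $x\mapsto\psi(w\cdot x)$ at $s\neq0$. It has $\binom{d_s+N-1}{d_s}$ entries. We claim that these entries are linearly independent functions of $w$.

Rotate coordinates so that $s=(|s|,0,\dots,0)$. The entries become $w^\alpha\psi^{(|\alpha|)}(|s|w_1)$. Suppose they satisfy a nontrivial linear relation. Separating monomials in $w_2,\dots,w_{d_s}$ gives a nontrivial identity
$$\sum_jc_j\,z^j\chi^{(j)}(z)=0,$$
where $\chi$ is $\psi$ or one of its derivatives. The operator on the left multiplies $z^i$ by $\sum_jc_j\,i(i-1)\cdots(i-j+1)$, which is a nonzero polynomial in $i$. So $\chi$ has only finitely many nonzero Taylor coefficients. This is impossible, because $\psi$ is entire and not a polynomial. The claim follows, and the vectors $F(w)$ span the whole space.

**(ii)** Condition on the sampling noise. The Taylor coefficients of the trained policy of order less than $N$ then form an analytic function $\Theta(W^0,\beta)$ on a connected domain.

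The matrix $\Phi$ is linear in $\beta$, so (1) gives $W=W^0$ when $\beta=0$. Hence $\Phi(\cdot)(W-W^0)$ contributes $O(|\beta|^2)$ to $\Theta$. The derivative of $\Theta$ in $\beta$ at $\beta=0$ is therefore the linear map
$$\beta\mapsto n^{-1/2}\sum_\kappa\beta_\kappa\otimes F(W^0_\kappa).$$
By the spanning property and the assumption on $n$, it is surjective for some $W^0$. An analytic map on a connected domain that is a submersion at one point is a submersion almost everywhere. Since $(W^0,\beta)$ has a density, so does $\Theta$. Averaging over the noise preserves this property.

**(iii)** The moment bounds in (i) make the laws of $\pi_{W^0}$ tight in every $C^k(U)$. By the central limit theorem they converge to a smooth Gaussian field with independent action coordinates. In each coordinate, the derivatives at $s$ of order less than $N$ have covariance $\tfrac13\mathbb E\big[F(W^0_1)F(W^0_1)^\top\big]$. This matrix is positive definite, because the entries of $F$ are continuous and linearly independent and $W^0_1$ has full support. ∎

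## G Related Work

**Geometry of RL.** The closest work is Tiwari et al. (2025), from which we take the question, the neural model and the use of the Lie series. An earlier preprint (Tiwari et al., 2023, Theorem 3.2) states, under additional assumptions, that the attained states form a manifold of dimension at most $d_a+1$. Theorem 4 shows that for generic dynamics with $d_s>d_a+1$, the best tame manifold of that dimension has error of order exactly $\delta^3$. Tiwari et al. (2026) study how the state distribution changes with gradient steps, for scalar states and actions. Their main theorem does not concern the dimension of the attained set.

**Numerical integration and reachability.** That $k$ Legendre coefficients suffice for local error of order $2k+1$ is classical for Gauss collocation and Magnus integrators (Hairer et al., 2006; Blanes et al., 2009). Appendix B applies this idea to the action signal of a feedback policy. Gonzalez Živanović and Collins (2012) enclose reachable sets by replacing bounded measurable inputs with finitely parametrised inputs that have the same moments. Goncharova and Ovseevich (2013) describe the small-time shape of reachable sets of linear systems with bounded inputs. Part (b) differs from these works in optimising over all tame approximating sets.

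**Geometric control and tame geometry.** Agrachev et al. (2018) associate a flag of subspaces with an admissible curve. The weights $2i-1$ on its increments define their geodesic dimension, which governs the contraction of volume along geodesics. Our ranks come from this flag, enlarged by the direction of motion because the elapsed time varies, and the odd exponents in part (c) are the same weights. The principle that the singular values of a polynomial map control the covering numbers of its image is developed by Yomdin and Comte (2004), and Appendix D is in that spirit.
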